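\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Exact Policy Tracking over Unreliable Links with Delayed Acknowledgments: A Threshold at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Universal Tracking algorithm of Liu and Modiano reproduces an arbitrary scheduling policy from delayed observations by running it on an emulated network. We ask whether this remains possible when transmissions can fail and their outcomes are reported $D$ slots late. We consider single-hop links that send one packet per slot over stationary channels. Errors are conditionally independent, and each attempt has a known success probability from a set $\cP$. The actions must have exactly the distribution that they have without delay. We propose the Reserve Tracking (RT) algorithm and prove that its worst-case gap in mean backlog is the smallest possible. The part of this gap due to late acknowledgments lies between $\kappa D$ and $\kappa D+O((1+\kappa D)^{2/3})$ per link, where
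$$
\kappa=\sup_{p\in\cP}\min\{p,1-p\}+\sum_{p\in\cP}(1-2p)^+ .
$$
Thus all success probabilities in $[1/2,1]$ together cost about $D/2$ packets, while each distinct value below $1/2$ adds a separate charge. If the success probability is i.i.d.\ and uniform on $[0.49,1]$, no controller can exactly reproduce even plain retransmission of light periodic traffic and keep the average backlog finite.
\end{abstract}

\section{Introduction} \label{Sec:Intro}

Wireless scheduling policies are usually designed for fresh state information and deployed with stale information. Liu and Modiano \cite{LM} proposed a general remedy, the Universal Tracking (UT) algorithm. The controller runs the desired policy on an emulated network that lags $D$ slots behind, and applies the resulting actions to the real network. On the uplink, the actions then have the same distribution as without delay, up to a time shift. Power consumption, airtime shares and all other statistics of the actions are preserved, and a queue with arrival rate $\lambda$ holds at most $D\lambda$ extra packets on average.

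This construction relies on the controller knowing the effect of its own actions. On a wireless link, however, a transmission may fail, with a probability that depends on the fading state, the transmit power and the interference. The acknowledgment arrives late, but the emulated policy needs the outcome before it can choose its next action. The controller must therefore invent an outcome. We ask whether it can do so in a way that preserves the distribution of the actions and keeps the real backlog close to the ideal one.

Consider one link whose success probability is drawn afresh in each slot and is known before transmitting. Packets arrive periodically at a low rate, and the desired policy transmits whenever a packet is waiting. If outcomes are invented by independent coin flips, the real and emulated error counts drift apart like a random walk. If old outcomes are replayed, they have the wrong distribution, since the channel has changed. We show that when the success probability is uniform on $[0.9,1]$, a better rule exists and costs at most $0.1D+0.0125$ packets. On $[0.5,1]$ the optimal cost is about $D/2$. On $[0.49,1]$ every rule that preserves the distribution of the actions has infinite average backlog, even for $D=1$.

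Most work on stale information addresses a particular policy or objective. Drift-based control tolerates outdated backlogs \cite{Neely}, and suitable load balancing rules remain optimal in heavy traffic with outdated estimates \cite{ZSW}. Virtual queues that track uncontrollable nodes give throughput optimality \cite{Liang}. For lossy links with late feedback, specific coding and retransmission schemes are studied in \cite{GLA,MMY}. These works do not aim to reproduce an arbitrary policy. The downlink version of UT \cite{LM} does handle random service by replaying old outcomes, but we show in Section \ref{Sec:Down} that its stated guarantee omits a term.

Black-box treatments of late feedback are also studied in online learning \cite{JGS,RAR}. The closest to ours is the QPM-D algorithm of Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}. It keeps one buffer of past outcomes for each of finitely many actions, and answers the emulated algorithm from these buffers. Adapted to our problem, it guarantees a gap of $D\sum_{p\in\cP}(1-p)$, where $\cP$ is the set of success probabilities. This grows with the number of channel levels and is infinite under continuous fading.

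Our Reserve Tracking (RT) algorithm replaces the buffers of a link by a single counter of errors. The counter is independent of the outcomes already given to the policy, much as the length of an $M/M/1$ queue is independent of its past departures in Burke's theorem \cite{Burke}. This requires a distribution that has every sum of $D$ error indicators as a convolution factor. We call it a reserve. We prove that the smallest mean of a reserve is exactly the worst-case cost of late acknowledgments for controllers that preserve the distribution of the actions. We then determine when this mean is finite and find its leading term.

Our reserves are built from classical tools, namely Mehler's formula \cite{DLMF} and Blaschke products \cite{Rudin}. The idea of making a signed measure positive by convolution goes back to Ruzsa and Sz\'ekely \cite{RS}; see also \cite{PST}. Saddle-point proofs that high powers have positive coefficients appear in \cite{DeA}. Here we need a single smoothing distribution on the nonnegative integers, with small mean, that works for a whole family of signed measures.

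Section \ref{Sec:Links} treats unreliable single-hop links. It gives the model (Section \ref{Sec:model}), the algorithm (Section \ref{Sec:approach}), the upper and lower bounds (Section \ref{Sec:analysis}) and a comparison with separate buffers (Section \ref{Sec:compare}). Section \ref{Sec:Down} applies the method to the downlink model of \cite{LM}. Full proofs are in the appendices.

\section{Unreliable Links} \label{Sec:Links}

\subsection{System Model} \label{Sec:model}

There is a finite set $\mathcal N$ of links, each with an initially empty queue. In slot $t$, link $j$ receives $A_j(t)$ packets. The arrival sequence is arbitrary and fixed, and $\lambda_j$ is the limit superior of its time average. The channel state $C(t)$ is an exogenous stationary process, possibly with a continuum of values.

After seeing $C(t)$, the controller selects an action $\bm u(t)$ that is feasible in this state. Idling is always feasible. The pair $(C(t),\bm u(t))$ determines whether link $j$ makes an attempt, written $F_j(t)\in\{0,1\}$. It also determines the success probability $p_j(t)$ of the attempt, which is known to the controller and lies in a nonempty set $\cP_j\subseteq(0,1]$. We put $p_j(t)=1$ when $F_j(t)=0$.

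Let $E_j(t)\in\{0,1\}$ indicate an error. Given the channel process, the controller's random choices and all earlier errors, the errors in slot $t$ are independent, and $E_j(t)=1$ with probability $1-p_j(t)$. A delivered packet leaves the system and a failed packet stays, so
\begin{equation} \label{Eqn:real}
Q_j(t+1)=\big[Q_j(t)+A_j(t)-F_j(t)+E_j(t)\big]^+ .
\end{equation}
An attempt from an empty queue carries a dummy packet, which is acknowledged like any other. We write $\bar Q_j=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E[Q_j(t)]$.

The desired policy $\pi$ may be randomized and history dependent. In the \emph{ideal system}, marked by a superscript $\pi$, it acts in slot $t$ knowing the channel states and arrivals up to $t$ and the errors before $t$. A \emph{delayed controller} knows the channel states up to $t$, the arrivals up to $t-d$ and the errors before $t-D$, where $d\geqslant0$ and $D\geqslant1$. The case $d=D$ is the observation model of \cite{LM}. The case $d=0$ describes a transmitter that sees its own arrivals and waits only for acknowledgments.

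We say that a delayed controller \emph{mimics} $\pi$ if it idles during the first $d$ slots and the processes
$$
\big(C(t+d),\bm u(t+d)\big)_{t\geqslant0}\qquad\text{and}\qquad\big(C(t),\bm u^\pi(t)\big)_{t\geqslant0}
$$
have the same distribution. On error-free links, UT with an idle start has this property. Our goal is to mimic $\pi$ with the smallest gap $\bar Q_j-\bar Q_j^\pi$. Table \ref{Tab:notation} lists the notation.

\begin{table}[htbp]
\centering
\caption{Notation} \label{Tab:notation}
\begin{tabular}{r p{10.5cm}}
\toprule
$d$, $D$ & Delays in observing arrivals and errors \\
$F_j$, $p_j$, $E_j$ & Attempt indicator, success probability and error indicator \\
$\cP_j$ & Set of possible success probabilities of link $j$ \\
$Q_j$, $Q^e_j$, $Q^\pi_j$ & Real, emulated and ideal backlogs \\
$E^e_j$ & Error reported to the emulated system \\
$Z_j$ & Error counter kept by the controller \\
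$\phi_p$ & Generating function $p+(1-p)z$ of one error indicator \\
$\gamma_D(\cP)$ & Smallest mean of a $D$-reserve for $\cP$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Approach} \label{Sec:approach}

We identify a distribution on $\{0,1,2,\dots\}$ with its probability generating function (pgf). An error indicator has pgf $\phi_p(z)=p+(1-p)z$. A pgf $G$ is a \emph{$D$-reserve} for $\cP$ if
\begin{equation} \label{Eqn:reserve}
\frac{G(z)}{\phi_{p_1}(z)\cdots\phi_{p_D}(z)}\quad\text{is a pgf for all }p_1,\dots,p_D\in\cP .
\end{equation}
Multiplying back shows that \eqref{Eqn:reserve} then holds with fewer factors, so we may also allow $p_i=1$. We define
$$
\gamma_D(\cP)=\inf\{G'(1): G\text{ is a $D$-reserve for }\cP\},
$$
with $\inf\emptyset=\infty$. A finite infimum is attained (Lemma \ref{Lem:compact}).

RT keeps a counter $Z_j$ for each link, initially drawn from a reserve $G_j$. Real errors are added to the counter when they are reported, and emulated errors are taken out of it. Set $p_j(t)=1$ and $E_j(t)=0$ for $t<d$, and let
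$$
H_{j,t}=G_j\Big/\prod_{\tau=t-D}^{t-1}\phi_{p_j(\tau)} .
$$
The algorithm ensures that $Z_j(t)$ has pgf $H_{j,t}$, given everything the emulated policy has seen.

At the end of slot $t$, the controller learns $E_j(t-D)$ and forms $V=Z_j(t)+E_j(t-D)$. The pgf of $V$ is $H_{j,t}\,\phi_{p_j(t-D)}=\phi_{p_j(t)}H_{j,t+1}$. Hence $V$ can be split into an error indicator for the \emph{current} attempt and an independent remainder. Let $p=p_j(t)$, let $h_k$ be the coefficients of $H_{j,t+1}$, and let $h_{-1}=0$. The controller draws $E^e_j(t)\in\{0,1\}$ and updates the counter by
\begin{equation} \label{Eqn:split}
E^e_j(t)=1\ \text{ with probability }\ \frac{(1-p)h_{V-1}}{p\,h_V+(1-p)h_{V-1}},\qquad Z_j(t+1)=V-E^e_j(t).
\end{equation}
The emulated backlog follows
\begin{equation} \label{Eqn:emu}
Q^e_j(t-d+1)=\big[Q^e_j(t-d)+A_j(t-d)-F_j(t)+E^e_j(t)\big]^+ .
\end{equation}
Algorithm \ref{Alg:RT} collects these steps. It uses $\pi$ as a black box and needs neither the arrival rates nor the channel distribution.

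\begin{algorithm}[htbp]
\caption{The RT algorithm} \label{Alg:RT}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\pi$ and a $D$-reserve $G_j$ for each $\cP_j$
\STATE Set $\bm Q^e(0)\leftarrow\bm 0$ and draw $Z_j(d)\sim G_j$ independently
\STATE Idle during the first $d$ slots
\FOR{$t\leftarrow d,d+1,\dots$}
\STATE Observe $C(t)$ and $\bm A(t-d)$, and pass them to the emulated system
\STATE Obtain $\bm u(t)$ by running $\pi$ on the emulated history
\STATE Apply $\bm u(t)$ to the real system
\STATE Observe $\bm E(t-D)$ and perform \eqref{Eqn:split} independently for each link
\STATE Report $\bm E^e(t)$ to the emulated system and update it by \eqref{Eqn:emu}
\ENDFOR
\end{algorithmic}
\end{algorithm}

As an example, take $D=1$, $\cP=[2/3,1]$ and the geometric pgf $G(z)=1/(2-z)$. With $r=2(1-p)/p\leqslant1$, the coefficients of $G/\phi_p$ are
$$
h_k=\frac{2^{-k-1}}{p}\cdot\frac{1-(-r)^{k+1}}{1+r}\geqslant0 ,
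$$
so $G$ is a reserve. Rule \eqref{Eqn:split} reports an error with probability $r(1-(-r)^V)/(1+r)$. For $p=2/3$, it reports an error exactly when $V$ is odd. A reserve of mean one thus serves a continuum of channel states.

\subsection{Performance Analysis} \label{Sec:analysis}

We first show that $\gamma_D(\cP)$ is the optimal cost of late acknowledgments, and then evaluate it. We begin with the guarantee for RT.

\begin{theorem} \label{Thm:RT}
Let $G_j$ be a $D$-reserve for $\cP_j$, for each $j\in\mathcal N$. For every arrival sequence and every policy $\pi$, RT mimics $\pi$, and for $t\geqslant d$,
$$
\E[Q_j(t)]\leqslant\E[Q^\pi_j(t-d)]+\sum_{\tau=t-d}^{t-1}A_j(\tau)+G_j'(1).
$$
In particular, reserves of smallest mean give $\bar Q_j\leqslant\bar Q^\pi_j+d\lambda_j+\gamma_D(\cP_j)$.
\end{theorem}

\emph{Proof outline:} Given the emulated history, the counter and the $D$ unreported errors are independent, and their sum has pgf $G_j$. This sum bounds the excess backlog caused by errors. See Appendix \ref{App:RT}.

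For error-free links we can take $G_j=1$, and $d=D$ recovers Theorem 1 of \cite{LM}. The next theorem shows that no mimicking controller has a better guarantee. It suffices to consider the \emph{retransmission policy}, which makes an attempt exactly when $Q(t)+A(t)>0$.

\begin{theorem} \label{Thm:converse}
Consider one link whose channel state $C(t)$ is its success probability. Let $C(t)$ be i.i.d.\ with values in $\cP$, with every point of $\cP$ in the support of its distribution. Let one packet arrive in each of the slots $0,L,2L,\dots$, where $L>D+d$ and $\lambda=1/L<\E[C(0)]$. Let $\pi$ be the retransmission policy. Then $\bar Q^\pi<\infty$, and every delayed controller that mimics $\pi$ satisfies
$$
\bar Q\geqslant\bar Q^\pi+d\lambda+\gamma_D(\cP).
$$
\end{theorem}

\emph{Proof outline:} The gap equals $d\lambda$ plus the expected number of successes ever wasted on an empty queue. Suppose this number is finite, and consider the conditional distributions of the real backlog given past actions and their channel states. A change of measure shows that their pgfs satisfy a maximum principle. An extremal limit point therefore reproduces itself after every busy period. A busy period of $D$ attempts ends before any of its outcomes is known, which forces the factorization \eqref{Eqn:reserve}. See Appendix \ref{App:converse}.

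Every set $\cP$ carries such a channel distribution, for instance one with atoms on a countable dense subset. So RT is worst-case optimal for every $\cP$, $d$ and $D$. We now evaluate $\gamma_D$, starting with links whose error probability stays below one half.

\begin{theorem} \label{Thm:good}
Let $\cP\subseteq[1-s,1]$ with $0\leqslant s<1/2$, and let $\sigma=s/(1-s)$. Then
$$
G_s(z)=(1-s+sz)^D\sqrt{\frac{1-\sigma^2}{1-\sigma^2z^2}}
$$
is a $D$-reserve for $\cP$. If moreover $\inf\cP=1-s$, then
$$
sD\leqslant\gamma_D(\cP)\leqslant G_s'(1)=sD+\frac{s^2}{1-2s}.
$$
\end{theorem}

\emph{Proof outline:} By Mehler's formula, each coefficient of the quotient in \eqref{Eqn:reserve} is a positive multiple of an average of squared Hermite polynomials. See Appendix \ref{App:good}.

The situation changes below one half. For $p<1/2$, the zero $-p/(1-p)$ of $\phi_p$ lies inside the unit disk, and every reserve must vanish there. For an arbitrary set $\cP$, define
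\begin{equation} \label{Eqn:kappa}
\kappa(\cP)=\sup_{p\in\cP}\min\{p,1-p\}+\sum_{p\in\cP}(1-2p)^+ ,
\end{equation}
where the sum is the supremum of its finite subsums.

\begin{theorem} \label{Thm:kappa}
There is an absolute constant $c_0$ such that, for every nonempty $\cP\subseteq(0,1]$ and every $D\geqslant1$,
$$
\kappa(\cP)D\leqslant\gamma_D(\cP)\leqslant\kappa(\cP)D+c_0\big(1+\kappa(\cP)D\big)^{2/3}.
$$
\end{theorem}

\emph{Proof outline:} The lower bound follows by dividing out the zeros with Blaschke factors. For the upper bound, we multiply these factors together. The product may have negative coefficients, but a contour integral shows that none occurs before its mean. Convolution with a distribution of much smaller mean removes the others. See Appendix \ref{App:kappa}.

Combining Theorems \ref{Thm:RT}, \ref{Thm:converse} and \ref{Thm:kappa} answers our question.

\begin{theorem} \label{Thm:main}
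If $\kappa_j=\kappa(\cP_j)$ is finite for all links, then for every arrival sequence and every policy $\pi$, RT mimics $\pi$ with
$$
\bar Q_j\leqslant\bar Q^\pi_j+d\lambda_j+\kappa_jD+c_0(1+\kappa_jD)^{2/3}.
$$
In the system of Theorem \ref{Thm:converse}, every mimicking controller has $\bar Q\geqslant\bar Q^\pi+d\lambda+\kappa(\cP)D$. In particular, $\bar Q=\infty$ there if $\sum_{p\in\cP}(1-2p)^+=\infty$.
\end{theorem}

The lower bound does not depend on how often the poor channel states occur. It concerns exact mimicry only: the link of Theorem \ref{Thm:converse} is easily stabilized by transmitting in every slot.

\subsection{Comparison with Separate Buffers} \label{Sec:compare}

To adapt the method of \cite{JGS} to a finite set $\cP$, keep one buffer per success probability and preload it with $D$ synthetic outcomes. This corresponds to the reserve $\prod_{p\in\cP}\phi_p^D$, whose mean is $D\sum_{p\in\cP}(1-p)$. Table \ref{Tab:compare} compares this guarantee with the optimum given by Theorems \ref{Thm:good} and \ref{Thm:kappa}.

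\begin{table}[H]
\centering
\caption{Cost of late acknowledgments for one link} \label{Tab:compare}
\begin{tabular}{ccc}
\toprule
$\cP$ & Separate buffers & RT (optimal) \\
\midrule
$\{0.9\}$ & $0.1D$ & $0.1D$ \\
$\{0.900,0.901,\dots,0.999\}$ & $5.05D$ & at most $0.1D+0.0125$ \\
$[0.9,1]$ & no bound & at most $0.1D+0.0125$ \\
$[0.5,1]$ & no bound & $0.5D+O(D^{2/3})$ \\
$\{0.2,0.4\}\cup[0.5,1]$ & no bound & $1.3D+O(D^{2/3})$ \\
$[0.49,1]$ & no bound & infinite \\
\bottomrule
\end{tabular}
\end{table}

Above one half, only the worst channel contributes to the leading term. Below one half, part of the per-buffer charge is unavoidable: a value $p$ contributes $(1-2p)D$ through the sum in \eqref{Eqn:kappa}, compared with $(1-p)D$ for a separate buffer. The set $\cP_j$ need only contain the probabilities at which $\pi$ actually transmits. Hence any policy that never transmits at worse than even odds can be mimicked with a bounded gap.

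\section{Downlink} \label{Sec:Down}

\subsection{System Model}

In the downlink model of \cite{LM}, the controller dispatches $F_{ij}(t)$ packets from transmitter $i$ to receiver $j$. The receiver offers a random service $B_j(t)$, which is observed late. For one traffic class and initially empty queues,
\begin{align*}
Q_i(t+1)&=\Big[Q_i(t)+A_i(t)-\sum_jF_{ij}(t)\Big]^+,\\
Q_j(t+1)&=\Big[Q_j(t)+\sum_iF_{ij}(t)-B_j(t)\Big]^+ .
\end{align*}
We let each receiver make one attempt per slot on an unreliable last hop. Thus $B_j(t)=1-E_j(t)$, with a success probability $p_j(t)\in\cP_j$ determined by $C(t)$. The remaining assumptions are those of Section \ref{Sec:model}.

\subsection{Our Approach}

The controller runs Algorithm \ref{Alg:RT} with one counter per receiver. The emulated system follows the two equations above, with arrivals $A_i(t-d)$ and services $1-E^e_j(t)$. The receivers are empty during the first $d$ slots, and the outcomes of those slots are ignored.

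\subsection{Performance Analysis}

\begin{theorem} \label{Thm:down}
Suppose that $\kappa(\cP_j)<\infty$ for every receiver. For every arrival sequence and every dispatching policy $\pi$, RT with reserves of smallest mean mimics $\pi$. Each transmitter $i$ and each receiver $j$ satisfy
$$
\bar Q_i\leqslant\bar Q^\pi_i+d\lambda_i,\qquad \bar Q_j\leqslant\bar Q^\pi_j+\gamma_D(\cP_j).
$$
\end{theorem}

\emph{Proof outline:} The dispatch terms are the same in the real and emulated systems, so the proof of Theorem \ref{Thm:RT} applies. See Appendix \ref{App:down}.

Theorem 8 of \cite{LM} states that UT has no gap at the receivers, and Theorem 10 there bounds the total gap by $D\sum_i\lambda_i$. The following example shows that both need an additional term.

One packet arrives per slot at a single transmitter. Receiver 1 has i.i.d.\ Bernoulli service $B(t)$ with mean $p\in(0,1)$, and receiver 2 serves one packet in every slot. The policy sends the new packet to receiver 1 if that receiver is empty, and to receiver 2 otherwise. In the ideal system $Q^\pi_1(t+1)=1-B(t)$, so $\bar Q^\pi_1=1-p$, and the other queues are empty.

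Under UT with an idle start, the transmitter holds $D$ packets, and receiver 1 is sent $B(t-D-1)$ packets in slot $t>D$. The quantity $V(t)=Q_1(t)+\sum_{\tau=t-D-1}^{t-1}B(\tau)$ therefore obeys
$$
V(t+1)=\max\Big\{V(t),\ \sum_{\tau=t-D}^{t}B(\tau)\Big\}.
$$
A run of $D+1$ successes eventually occurs. From then on $V(t)\geqslant D+1$, that is, $Q_1(t)\geqslant\sum_{\tau=t-D-1}^{t-1}(1-B(\tau))$. Hence $\bar Q_1\geqslant\bar Q^\pi_1+(1-p)D$.

The proof in \cite{LM} shifts the real service process relative to the emulated one, although both systems are driven by the same process. The missing term $(1-p)D$ in this example equals $\gamma_D(\{p\})$.

\section{Conclusion}

We determined when an arbitrary scheduling policy can be mimicked exactly over unreliable single-hop links with late acknowledgments. A bounded backlog gap can be guaranteed if and only if $\sum_{p\in\cP}(1-2p)^+$ is finite. In that case RT attains the optimal worst-case gap, whose acknowledgment part is $\kappa(\cP)D$ to leading order.

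We do not know the best exponent in the error term of Theorem \ref{Thm:kappa}. Other open directions are links whose delivered packets enter another queue, errors that are correlated across links, and controllers that mimic a policy only approximately.

\appendix

\section{Proof of Theorem \ref{Thm:RT}} \label{App:RT}

Let $\mathcal E_t$ be the $\sigma$-field generated by the whole channel process, the random bits of $\pi$ and the emulated errors before $t$. The actions up to slot $t$, and hence $p_j(\tau)$ for $\tau\leqslant t$, are $\mathcal E_t$-measurable. We claim that for $t\geqslant d$, given $\mathcal E_t$, the variables
$$
Z_j(t),\ E_j(t-D),\dots,E_j(t-1)\qquad(j\in\mathcal N)
$$
are independent, with pgfs $H_{j,t},\phi_{p_j(t-D)},\dots,\phi_{p_j(t-1)}$.

The claim holds at $t=d$ by construction. Suppose that it holds at $t$, and condition on $\mathcal E_t$. By the error model, the $E_j(t)$ can be added to this independent family, with pgfs $\phi_{p_j(t)}$. In the notation of \eqref{Eqn:split}, $V$ has pgf $\phi_pH_{j,t+1}$, so $V=k$ with probability $ph_k+(1-p)h_{k-1}$. Therefore
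\begin{align*}
\Prob\big(E^e_j(t)=1,\ Z_j(t+1)=k\mid\mathcal E_t\big)&=(1-p)h_k,\\
\Prob\big(E^e_j(t)=0,\ Z_j(t+1)=k\mid\mathcal E_t\big)&=p\,h_k .
\end{align*}
This pair is computed from $Z_j(t)$, $E_j(t-D)$ and a fresh coin. So all the variables $E^e_j(t)$, $Z_j(t+1)$, $E_j(t-D+1),\dots,E_j(t)$ are independent given $\mathcal E_t$. Conditioning further on $\bm E^e(t)$ leaves the distribution of the others unchanged, which proves the claim at $t+1$.

We have also shown that the emulated errors have the same conditional distribution as errors in the ideal system. The emulated channel process $(C(t+d))_{t\geqslant0}$ has the distribution of $(C(t))_{t\geqslant0}$ by stationarity. Thus the emulated and ideal systems have the same distribution, and RT mimics $\pi$.

Let $R_j(t)=Z_j(t)+\sum_{\tau=t-D}^{t-1}E_j(\tau)$. By the claim, $R_j(t)$ has pgf $G_j$. By \eqref{Eqn:split},
\begin{equation} \label{Eqn:R}
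R_j(t+1)=R_j(t)+E_j(t)-E^e_j(t).
\end{equation}
Define
$$
U_j(t)=Q^e_j(t-d)+\sum_{\tau=t-d}^{t-1}A_j(\tau)+R_j(t)\geqslant0 .
$$
We have $Q_j(d)\leqslant U_j(d)$. Equations \eqref{Eqn:emu} and \eqref{Eqn:R} give $U_j(t+1)\geqslant U_j(t)+A_j(t)-F_j(t)+E_j(t)$. Comparison with \eqref{Eqn:real} shows by induction that $Q_j(t)\leqslant U_j(t)$ for all $t\geqslant d$. Taking expectations, and then time averages, proves the theorem. \qed

\section{Proof of Theorem \ref{Thm:converse}} \label{App:converse}

Let $\cG$ be the set of power series with nonnegative coefficients of sum at most one. Under coefficientwise convergence it is a compact metric space, and this convergence is the same as locally uniform convergence in the unit disk. Call $g\in\cG$ \emph{divisible} if $g\in\phi_{p_1}\cdots\phi_{p_D}\,\cG$ for all $p_1,\dots,p_D\in\cP$. The divisible elements form a closed set, and those with $g(1)=1$ are the $D$-reserves. For $0<z<1$, put
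$$
\Delta_z(g)=\frac{1-g(z)}{1-z}.
$$
This is nondecreasing in $z$. As $z\uparrow1$, it tends to the mean of $g$ if $g(1)=1$, and to infinity otherwise.

\begin{lemma} \label{Lem:compact}
Let $g_n$ be divisible, let $z_n\uparrow1$, and suppose that $\limsup_n\Delta_{z_n}(g_n)\leqslant c<\infty$. Then some $D$-reserve has mean at most $c$. In particular, a finite $\gamma_D(\cP)$ is attained.
\end{lemma}

\begin{proof}
A subsequential limit $g$ is divisible. By monotonicity, $\Delta_z(g)\leqslant c$ for every $z<1$. So $g(1)=1$ and $g'(1)\leqslant c$. For the last statement, apply this to a minimizing sequence of reserves.
\end{proof}

Fix a controller that mimics the retransmission policy. Let $\mathcal F_t$ be generated by the whole channel process, all random bits of the controller and the errors before $t$.

\paragraph{Step 1: cycles and waste.}
In the ideal system, a cycle begins when an arrival finds the queue empty immediately after an idle slot, or at time $0$. It consists of $m$ consecutive attempts followed by at least one idle slot, and lasts until the next arrival. It contains $a=\lceil m/L\rceil$ arrivals, $m-a$ errors and $aL$ slots. Its \emph{record} is $\omega=(m,p_1,\dots,p_m)$, where the $p_i$ are the success probabilities of its attempts. Write $\Phi_\omega=\phi_{p_1}\cdots\phi_{p_m}$.

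The cycles are i.i.d. The event $m>T$ requires at most $T/L$ successes in the first $T$ attempts. Since $\E[C(0)]>1/L$, the variable $m$ has an exponential tail, and $\bar Q^\pi<\infty$.

The cycles can be read from the actions and channel states. Hence the mimicking controller also has i.i.d.\ records $\omega_0,\omega_1,\dots$ with the same distribution. Its cycles start at times $d=t_0<t_1<\cdots$ in $d+L\mathbb Z$. Let $\cH_n=\sigma(\omega_0,\dots,\omega_{n-1})\subseteq\mathcal F_{t_n}$. Given $\cH_n$, the channel states from $t_n$ onward are i.i.d.\ with their original distribution.

Define the waste in slot $t$ and its expected total by
$$
W(t)=Q(t+1)-\big(Q(t)+A(t)-F(t)+E(t)\big)\in\{0,1\},\qquad \mathcal W=\sum_t\E[W(t)].
$$
The ideal system has no waste. Also $\E[F(t)-E(t)]=\E[F(t)C(t)]$ depends only on the distribution of actions and channel states. Hence
$$
\E[Q(t)]=\E[Q^\pi(t-d)]+\sum_{\tau=t-d}^{t-1}A(\tau)+\sum_{\tau<t}\E[W(\tau)],
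$$
and $\bar Q=\bar Q^\pi+d\lambda+\mathcal W$. It remains to prove $\mathcal W\geqslant\gamma_D(\cP)$. We may assume that $\mathcal W<\infty$ and $\cP\neq\{1\}$.

Let $Y_n=Q(t_n)+A(t_n)$. Let $e_n$ and $W_n$ be the numbers of real errors and wasted successes in cycle $n$. Then $Y_0=1$ and
\begin{equation} \label{Eqn:Y}
Y_{n+1}=Y_n+a_n-m_n+e_n+W_n .
\end{equation}
Both $e_n$ and the ideal error count $m-a$ have expectation $\E\sum_{i\leqslant m}(1-p_i)<\infty$. Therefore
\begin{equation} \label{Eqn:EY}
\E[Y_n-1]=\sum_{i<n}\E[W_i]\leqslant\mathcal W,\qquad\text{and}\qquad\Prob(W_n>0)\to0 .
\end{equation}

\paragraph{Step 2: a change of measure.}
Define the random pgf $g_n(z)=\E[z^{Y_n}\mid\cH_n]$ and, for $0<z<1$,
$$
\Lambda_z(\omega)=\frac{z^{m-a}}{\Phi_\omega(z)}>0,\qquad \varrho(z)=z^{-1/L}\,\E\Big[\frac{z}{\phi_{C(0)}(z)}\Big].
$$
In either system, the product of $z^{E(t)}/\phi_{C(t)}(z)$ over the attempts made so far is a martingale. Over an ideal cycle this product equals $\Lambda_z(\omega)$, so Fatou's lemma gives $\E[\Lambda_z(\omega)]\leqslant1$. Since $\varrho(1)=1$ and $\varrho'(1)=\E[C(0)]-1/L>0$, there is $z_0\in(0,1)$ with $\varrho<1$ on $(z_0,1)$.

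Fix an integer $T$, and let $M$ be the same product over the first $\min\{m_n,T\}$ real attempts of cycle $n$. Optional stopping gives $g_n(z)=\E[z^{Y_n}M\mid\cH_n]$. We distinguish three cases.
\begin{itemize}
\item If $W_n>0$, then $z^{Y_n}M\leqslant z^{-T}$, because $\phi_p(z)\geqslant z$.
\item If $W_n=0$ and $m_n\leqslant T$, then $z^{Y_n}M=z^{Y_{n+1}}\Lambda_z(\omega_n)$ by \eqref{Eqn:Y}.
\item If $W_n=0$ and $m_n>T$, we use $Q(t_n+T)\geqslant0$. It shows that $Y_n$ plus the number of errors in the first $T$ attempts is at least $T-T/L-1$. Thus $z^{Y_n}M\leqslant z^{-1-T/L}\prod_{i=0}^{T-1}z/\phi_{C(t_n+i)}(z)$.
\end{itemize}
Adding the three contributions, we obtain
\begin{equation} \label{Eqn:sub}
g_n(z)\leqslant\E\big[g_{n+1}(z)\Lambda_z(\omega_n)\mid\cH_n\big]+z^{-T}\,\Prob(W_n>0\mid\cH_n)+z^{-1}\varrho(z)^T .
\end{equation}

\paragraph{Step 3: an extremal limit point.}
Let $K$ be the set of $g\in\cG$ such that $\limsup_n\Prob(g_n\in O)>0$ for every neighborhood $O$ of $g$. This set is closed. Any compact set disjoint from $K$ is covered by finitely many open sets $O$ with $\Prob(g_n\in O)\to0$. So $K$ is nonempty, and $\operatorname{dist}(g_n,K)\to0$ in probability.

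Fix $z_1\in(z_0,1)$ and extend it to a sequence $z_1,z_2,\dots$ that is dense in $(z_0,1)$. Put $K_0=K$, and let $K_i$ be the set of maximizers of $g(z_i)$ over $K_{i-1}$. These nonempty compact sets are nested. By the identity theorem, their intersection is a single element $g^*$.

By the definition of $K$ and \eqref{Eqn:EY}, for each $k$ we can choose $n_k$ such that the event $\Omega_k=\{\operatorname{dist}(g_{n_k},g^*)<1/k\}$ has positive probability and
$$
\Prob(W_{n_k}>0\mid\Omega_k)\leqslant\frac1k,\qquad \Prob\Big(\operatorname{dist}(g_{n_k+1},K)>\frac1k\ \Big|\ \Omega_k\Big)\leqslant\frac1k .
$$
Since $\Omega_k\in\cH_{n_k}$, conditioning on it does not change the distribution of $\omega_{n_k}$. The conditional distributions of $(\omega_{n_k},g_{n_k+1})$ are therefore tight. Along a subsequence they converge to the distribution of a pair $(\omega,\tilde g)$, with $\tilde g\in K$ almost surely.

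Average \eqref{Eqn:sub} over $\Omega_k$, let $k\to\infty$, and then let $T\to\infty$. The function $g(z)\Lambda_z(\omega)$ is continuous in $(\omega,g)$. It is bounded by $\Lambda_z(\omega)$, whose distribution is fixed and integrable, so its expectations converge. We obtain
\begin{equation} \label{Eqn:max}
g^*(z)\leqslant\E\big[\tilde g(z)\Lambda_z(\omega)\big],\qquad z_0<z<1 .
\end{equation}
Suppose that $\tilde g\in K_{i-1}$ almost surely. Then $\tilde g(z_i)\leqslant g^*(z_i)$. Since $\Lambda_{z_i}>0$ and $\E[\Lambda_{z_i}]\leqslant1$, inequality \eqref{Eqn:max} forces equality, so $\tilde g\in K_i$ almost surely. By induction, $\tilde g=g^*$ almost surely.

\paragraph{Step 4: the delay forces divisibility.}
The actions up to and including slot $t_n+D$ do not depend on errors from $t_n$ onward. Hence the event $\{m_n=D\}$ belongs to $\mathcal F_{t_n}$. On this event, $\omega_n$ and $Y_n$ are determined by $\mathcal F_{t_n}$, and $e_n$ has conditional pgf $\Phi_{\omega_n}$.

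As $L>D+d$, no packet arrives in slots $t_n+1,\dots,t_n+D-1$. If $Y_n\geqslant D$, there is no waste and $Y_{n+1}=1+(Y_n-D)+e_n$. If $Y_n<D$ and all $D$ attempts succeed, there is waste. Consequently, on $\{m_n=D\}$,
$$
g_{n+1}=z\,\Phi_{\omega_n}h_n+\eta_n ,
$$
where $h_n(z)=\E[z^{Y_n-D}\mathbf 1_{Y_n\geqslant D}\mid\cH_{n+1}]$ and $\eta_n$ belong to $\cG$, and
$$
\eta_n(1)=\Prob(Y_n<D\mid\cH_{n+1})\leqslant\frac{\Prob(W_n>0\mid\cH_{n+1})}{p_1\cdots p_D}.
$$
Set $\eta_n=0$ when $m_n\ne D$. The $p_i$ are positive and have a fixed distribution, so $\eta_{n_k}\to0$ in probability under $\Prob(\cdot\mid\Omega_k)$. Thus $(\omega_{n_k},g_{n_k+1}-\eta_{n_k})$ also converges in distribution to $(\omega,g^*)$. These pairs lie in the closed set
$$
\{(\omega,g): m\ne D\ \text{ or }\ g\in z\Phi_\omega\cG\}.
$$
Hence $g^*\in z\Phi_\omega\cG$ for almost every record with $m=D$.

Since $D<L$, on $\{m=D\}$ the vector $(p_1,\dots,p_D)$ has density $(1-p_1)\cdots(1-p_{D-1})p_D$ with respect to the product of the channel distributions. Every neighborhood of a point of $(\cP\setminus\{1\})^D$ therefore has positive probability. By closedness, the factorization holds at all these points. It then holds when some $p_i=1$ as well, since this only removes factors. So $\hat g(z)=g^*(z)/z$ is a divisible element of $\cG$.

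\paragraph{Step 5: conclusion.}
Since $g^*$ maximizes $g(z_1)$ over $K$, we have $\limsup_n\E[z_1^{Y_n-1}]\leqslant\hat g(z_1)$. For every integer $y$, $(1-z_1^y)/(1-z_1)\leqslant y$. With \eqref{Eqn:EY}, this gives $\Delta_{z_1}(\hat g)\leqslant\mathcal W$. Such a divisible $\hat g$ exists for each $z_1\in(z_0,1)$. Lemma \ref{Lem:compact} now yields $\gamma_D(\cP)\leqslant\mathcal W$. \qed

\section{Proof of Theorem \ref{Thm:good}} \label{App:good}

The case $s=0$ is trivial, so let $s>0$. We use Mehler's formula \cite[\S18.18]{DLMF} on the diagonal. For the Hermite polynomials $\mathrm H_n$, real $x$ and $|y|<1$, it states that
\begin{equation} \label{Eqn:Mehler}
\sum_{n\geqslant0}\frac{\mathrm H_n(x)^2}{2^nn!}\,y^n=\frac1{\sqrt{1-y^2}}\exp\Big(\frac{2x^2y}{1+y}\Big).
\end{equation}
Let $p_1,\dots,p_D\in[1-s,1]$. Put $y=\sigma z$ and $c_i=1-(1-p_i)/(\sigma p_i)\in[0,1]$. For $0\leqslant z\leqslant1$,
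$$
\frac{p_i}{1-s}\cdot\frac{1-s+sz}{\phi_{p_i}(z)}=\frac{1+y}{1+(1-c_i)y}=\Big(1-\frac{c_iy}{1+y}\Big)^{-1}=\E\exp\Big(\frac{c_i\xi_i\,y}{1+y}\Big),
$$
where the $\xi_i$ are independent exponential variables of mean one. Let $\xi=\sum_ic_i\xi_i\geqslant0$. Up to a positive constant, $G_s/(\phi_{p_1}\cdots\phi_{p_D})$ equals
$$
\E\Big[\frac1{\sqrt{1-y^2}}\exp\Big(\frac{\xi y}{1+y}\Big)\Big]=\sum_{n\geqslant0}\frac{\E\big[\mathrm H_n(\sqrt{\xi/2})^2\big]}{2^nn!}\,\sigma^nz^n ,
$$
by \eqref{Eqn:Mehler} and Tonelli's theorem. The quotient has nonnegative coefficients and equals one at $z=1$, so it is a pgf.

The mean of $G_s$ is $sD+\sigma^2/(1-\sigma^2)=sD+s^2/(1-2s)$. Conversely, every reserve has the factor $\phi_p^D$ for each $p\in\cP$, so its mean is at least $(1-\inf\cP)D$. \qed

\section{Proof of Theorem \ref{Thm:kappa}} \label{App:kappa}

Let $w=(1-z)/(1+z)$, which maps the unit disk onto the right half-plane. Then $\phi_p=(1+(2p-1)w)/(1+w)$. For $p<1/2$, define the Blaschke factor
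$$
b_p(z)=\frac{\phi_p(z)}{\phi_{1-p}(z)}=\frac{1-(1-2p)w}{1+(1-2p)w}.
$$
It is analytic on the closed disk, has modulus one on the unit circle, and vanishes only at $-p/(1-p)$. Also $b_p(1)=1$ and $b_p'(1)=1-2p$.

\paragraph{Lower bound.}
Let $G$ be a $D$-reserve, fix $p_*\in\cP$, and consider the pgf $H=G/\phi_{p_*}^D$. Let $\mathcal S$ be a finite subset of $(\cP\cap(0,1/2))\setminus\{p_*\}$, and let $\Pi=\prod_{p\in\mathcal S}b_p^D$. By \eqref{Eqn:reserve}, $H$ has a zero of order at least $D$ at $-p/(1-p)$ for each $p\in\mathcal S$. So $H/\Pi$ is analytic in the disk, and $|H/\Pi|\leqslant1$ by the maximum principle. Thus $H\leqslant\Pi$ on $(0,1)$, which gives $H'(1)\geqslant\Pi'(1)$. Therefore
$$
\frac{G'(1)}D\geqslant1-p_*+\sum_{p\in\mathcal S}(1-2p)=\min\{p_*,1-p_*\}+\sum_{p\in\mathcal S\cup\{p_*\}}(1-2p)^+ .
$$
The supremum over $\mathcal S$ and $p_*$ is $\kappa(\cP)$.

\paragraph{Two lemmas.}
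An \emph{elementary factor} is a function
$$
f(z)=\frac{1-\alpha w}{1+\beta w}=\frac{(1-\alpha)+(1+\alpha)z}{(1+\beta)+(1-\beta)z},\qquad 0\leqslant\alpha\leqslant\beta\leqslant1,\quad\alpha<1,\quad\beta>0 .
$$
Its \emph{weight} is $f'(1)=(\alpha+\beta)/2$. It is analytic on the closed disk, where $|f|\leqslant1$. It satisfies $f(0)>0$ and $f(1)=1$, and maps the upper half-plane to itself. Both $b_p$ and $(1+z)/2=1/(1+w)$ are elementary factors. With $x=\tan(\theta/2)$,
\begin{equation} \label{Eqn:circle}
f(e^{i\theta})=\frac{1+i\alpha x}{1-i\beta x}.
\end{equation}

\begin{lemma} \label{Lem:left}
Let $X(z)=\sum_kX_kz^k$ be a finite product of elementary factors with total weight $\mu$. Then $X_k\geqslant0$ for all $k<\mu$.
\end{lemma}

\begin{proof}
We have $X_0>0$, so let $1\leqslant k<\mu$. For $z=re^{i\theta}$ with $0<r\leqslant1$ and $0<\theta<\pi$, let $\Theta(r,\theta)$ be the sum of the arguments of the factors, each taken in $(0,\pi)$.

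Near the origin, $\log X$ is analytic and is real on the real axis. So $\Theta(r,\theta)=O(r\sin\theta)$, and there is $r_0>0$ with $\Theta(r_0,\theta)<k\theta$ for all $\theta$. By \eqref{Eqn:circle} and the concavity of the arctangent,
$$
\arg f(e^{i\theta})=\arctan(\alpha x)+\arctan(\beta x)\geqslant(\alpha+\beta)\theta/2 .
$$
Hence $\Theta(1,\theta)\geqslant\mu\theta>k\theta$.

Next, write $f=f(0)(1+\zeta z)/(1+\rho z)$, with $\zeta=\frac{1+\alpha}{1-\alpha}$ and $\rho=\frac{1-\beta}{1+\beta}$. Then $\zeta>\rho$ and $\zeta\rho\leqslant1$. For $r<1$, the Cauchy--Riemann equations give
$$
r\,\partial_r\arg f=-\partial_\theta\log|f|=\frac{r\sin\theta\,(\zeta-\rho)(1-\zeta\rho r^2)}{|1+\zeta z|^2\,|1+\rho z|^2}>0 .
$$
So there is a unique $r(\theta)\in(r_0,1)$ with $\Theta(r(\theta),\theta)=k\theta$, and it is smooth in $\theta$. On the curve $z=r(\theta)e^{i\theta}$, the function $X(z)z^{-k}$ is real and positive.

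Take the part of this curve with $\delta\leqslant\theta\leqslant\pi-\delta$, its mirror image, and two arcs of circles centered at the origin that join their ends. Apply Cauchy's formula $X_k=\frac1{2\pi i}\oint X(z)z^{-k}\,dz/z$ on this contour. The arcs contribute $O(\delta r_0^{-k})$. In $dz/z=d\log r+i\,d\theta$, the terms with $d\log r$ cancel between the curve and its mirror image. Letting $\delta\to0$ gives
$$
X_k=\frac1\pi\int_0^\pi\big|X(r(\theta)e^{i\theta})\big|\,r(\theta)^{-k}\,d\theta\geqslant0 .
$$
\end{proof}

In the rest of this appendix, $c$ denotes an absolute constant that may change from line to line.

\begin{lemma} \label{Lem:smooth}
For each $M\geqslant0$ there is a pgf $H_M$ with $H_M'(1)\leqslant c(1+M)^{2/3}$ and the following property. For every finite or countable product $\Pi$ of elementary factors with total weight at most $M$, the function $\Pi H_M$ is a pgf with mean at most $M+H_M'(1)$.
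\end{lemma}

\begin{proof}
Let $N_0\geqslant144$ be an absolute constant, fixed below. Put
$$
n=\lceil N_0(1+M)^{2/3}\rceil,\qquad \ell=\sqrt{M+n},\qquad H_M(z)=\Big(\frac{1+z}2\Big)^nJ(z),
$$
where $J$ is the pgf with coefficients proportional to $(\ell+k)^{-3}$, $k\geqslant0$. The mean of $H_M$ is at most $n/2+2\ell$, which has the required order.

First let $\Pi$ be a finite product, and put $X=\Pi\cdot((1+z)/2)^n$. It suffices to show that $XJ$ has nonnegative coefficients. Summing over the elementary factors of $X$, define
$$
\mu=\sum\frac{\alpha+\beta}2,\qquad v=\sum\frac{\beta^2-\alpha^2}4,\qquad y_k=\frac{k-\mu}{\sqrt v}.
$$
Then $n/4\leqslant v\leqslant\mu/2\leqslant\ell^2$ and $\mu\leqslant M+n/2\leqslant2n^{3/2}$. Moreover,
\begin{equation} \label{Eqn:lyap}
\mu v^{-3/2}\leqslant8Mn^{-3/2}+4n^{-1/2}\leqslant12N_0^{-1/2}\leqslant1 .
\end{equation}
Let $\psi(\theta)=e^{-i\mu\theta}X(e^{i\theta})$, so that
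\begin{equation} \label{Eqn:inv}
X_k=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\theta)e^{-i(k-\mu)\theta}\,d\theta .
\end{equation}

\emph{A local limit estimate.} By \eqref{Eqn:circle}, $|f(e^{i\theta})|^2\leqslant1-(\beta^2-\alpha^2)\sin^2(\theta/2)$. Hence $|\psi(\theta)|\leqslant e^{-2v\theta^2/\pi^2}$ on $[-\pi,\pi]$. On $(-\pi,\pi)$, write $\psi=e^\chi$, where
$$
\chi(\theta)=-i\mu\theta+\sum\big(\log(1+i\alpha x)-\log(1-i\beta x)\big),\qquad x=\tan(\theta/2).
$$
We have $\chi(0)=\chi'(0)=0$ and $\chi''(0)=-v$. The first five $x$-derivatives of each summand are bounded by $c(\alpha+\beta)$. The chain rule then gives
\begin{equation} \label{Eqn:der}
|\chi^{(j)}(\theta)|\leqslant c\mu\cos^{-2j}(\theta/2),\qquad1\leqslant j\leqslant5 .
\end{equation}
Put $\xi=\theta\sqrt v$. For $|\theta|\leqslant\pi/2$, \eqref{Eqn:lyap} and \eqref{Eqn:der} give $|\chi(\theta)+\xi^2/2|\leqslant cN_0^{-1/2}|\xi|^3$. In \eqref{Eqn:inv}, use this estimate on a bounded range of $\xi$, and the bound $e^{-2\xi^2/\pi^2}$ outside it. Since $v\geqslant N_0/4$, we obtain
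\begin{equation} \label{Eqn:llt}
\sup_k\Big|\sqrt v\,X_k-\frac{e^{-y_k^2/2}}{\sqrt{2\pi}}\Big|\leqslant\varepsilon(N_0),
\end{equation}
where $\varepsilon(N_0)$ depends only on $N_0$ and tends to zero as $N_0\to\infty$.

\emph{A tail estimate.} For $|\theta|\leqslant\pi/2$ and $1\leqslant j\leqslant5$, the same bounds give $|\chi^{(j)}|\leqslant cv^{j/2}(1+\xi^2)$. Thus $|\psi^{(5)}|\leqslant cv^{5/2}(1+\xi^2)^5e^{-2\xi^2/\pi^2}$ in this range. For $\pi/2\leqslant|\theta|<\pi$, we use $|\psi|\leqslant\cos^n(\theta/2)$ and \eqref{Eqn:der} to get
$$
|\psi^{(5)}|\leqslant c\mu^5\cos^{n-10}(\theta/2)\leqslant cn^{15/2}2^{-n/2}\leqslant c .
$$
Therefore $\int_{-\pi}^\pi|\psi^{(5)}|\leqslant cv^2$. Integrate \eqref{Eqn:inv} by parts five times. The boundary terms cancel, because $\psi^{(j)}(\theta)e^{-i(k-\mu)\theta}$ has period $2\pi$. This yields
\begin{equation} \label{Eqn:tail}
\sqrt v\,|X_k|\leqslant c|y_k|^{-5}.
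\end{equation}

\emph{Positivity.} Let $X_i^-=\max\{-X_i,0\}$. By \eqref{Eqn:llt} and \eqref{Eqn:tail}, $\sqrt v\,X_i^-\leqslant\min\{\varepsilon(N_0),c|y_i|^{-5}\}$. The standard normal distribution gives mass more than $1/3$ to $[-1,0)$. So we can fix $N_0$, independently of $M$ and $\Pi$, such that
\begin{equation} \label{Eqn:mass}
\sum_{i:\,-1\leqslant y_i<0}X_i\geqslant\frac14,\qquad\sum_iX_i^-(1+|y_i|)^3\leqslant\frac1{32}.
\end{equation}
The $k$th coefficient of $XJ$ is a positive multiple of $\sum_{i\leqslant k}X_i(\ell+k-i)^{-3}$. For $k<\mu$, it is nonnegative by Lemma \ref{Lem:left}.

For $k\geqslant\mu$, put $\ell_k=\ell+k-\mu$, and recall that $\sqrt v\leqslant\ell$. If $-1\leqslant y_i<0$, then $X_i\geqslant0$ and $\ell+k-i\leqslant2\ell_k$. If $X_i<0$ and $i\leqslant k$, then $y_i\geqslant0$ by Lemma \ref{Lem:left}, and
$$
\ell_k=\ell+k-i+y_i\sqrt v\leqslant(1+y_i)(\ell+k-i).
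$$
By \eqref{Eqn:mass},
$$
\sum_{i\leqslant k}\frac{X_i}{(\ell+k-i)^3}\geqslant\frac1{\ell_k^3}\Big(\frac18\cdot\frac14-\frac1{32}\Big)=0 .
$$
This proves the lemma for finite products.

A countable product converges locally uniformly in the disk, since $|1-f|\leqslant(\alpha+\beta)|w|$. The partial products multiplied by $H_M$ are pgfs with means at most $M+H_M'(1)$. They are tight, so their limit is a pgf with the same bound on its mean.
\end{proof}

\paragraph{Upper bound.}
Assume that $\kappa=\kappa(\cP)<\infty$. Write $\kappa=s+S$, where $s$ is the supremum and $S$ is the sum in \eqref{Eqn:kappa}. The set $\cP\cap(0,1/2)$ is at most countable, and the product $\mathcal B$ of its factors $b_p$ has total weight $S$. Put $\tilde p=\max\{p,1-p\}$, so that $\tilde p\geqslant1-s$ for $p\in\cP$. For $p_1,\dots,p_D\in\cP$,
\begin{equation} \label{Eqn:factor}
\prod_i\phi_{p_i}=\prod_i\phi_{\tilde p_i}\cdot\prod_{i:\,p_i<1/2}b_{p_i}.
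\end{equation}
Dividing $\mathcal B^D$ by the last product only deletes some of its elementary factors.

\emph{Case 1: $1-2s\geqslant D^{-1/2}$.} Let $M=SD$ and $G=G_s\,\mathcal B^DH_M$. By \eqref{Eqn:factor}, Theorem \ref{Thm:good} and Lemma \ref{Lem:smooth}, the quotient $G/\prod_i\phi_{p_i}$ is a product of two pgfs. So $G$ is a reserve, and
$$
G'(1)\leqslant\kappa D+s^2\sqrt D+c(1+SD)^{2/3}.
$$
This gives the bound, because $s^2\sqrt D\leqslant\sqrt{\kappa D}$.

\emph{Case 2: $1-2s<D^{-1/2}$.} Let $M=SD+D/2$ and $G=(1+w)^{-D}\mathcal B^DH_M$. The function
$$
\frac{(1+w)^{-1}}{\phi_{\tilde p}}=\frac1{1+(2\tilde p-1)w}
$$
is either $1$ or an elementary factor of weight at most $1/2$. By \eqref{Eqn:factor}, the quotient $G/\prod_i\phi_{p_i}$ has the form $\Pi H_M$ of Lemma \ref{Lem:smooth}. So $G$ is a reserve with mean at most $M+c(1+M)^{2/3}$. Here $M=\kappa D+(1/2-s)D\leqslant\kappa D+\sqrt D/2$. Finally,
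$$
D<2sD+\sqrt D\leqslant2\kappa D+(D+1)/2,
$$
so $D\leqslant1+4\kappa D$, and the bound follows. \qed

\section{Proof of Theorem \ref{Thm:down}} \label{App:down}

Reserves of smallest mean exist by Theorem \ref{Thm:kappa} and Lemma \ref{Lem:compact}. The independence claim in Appendix \ref{App:RT} does not involve the queue dynamics. So the emulated system again has the ideal distribution, and $R_j(t)$ has pgf $G_j$ and satisfies \eqref{Eqn:R}. Put
$$
U_i(t)=Q^e_i(t-d)+\sum_{\tau=t-d}^{t-1}A_i(\tau),\qquad U_j(t)=Q^e_j(t-d)+R_j(t).
$$
These quantities are nonnegative and dominate the real backlogs at $t=d$. They satisfy
\begin{align*}
U_i(t+1)&\geqslant U_i(t)+A_i(t)-\sum_jF_{ij}(t),\\
U_j(t+1)&\geqslant U_j(t)+\sum_iF_{ij}(t)-B_j(t).
\end{align*}
By induction, they dominate the real backlogs for all $t\geqslant d$. Taking expectations and time averages gives both bounds. \qed

\end{document}
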